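\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tob}{t_{\mathrm{obl}}}
\newcommand{\tad}{t_{\mathrm{ad}}}

\title{The Warm Start of Structured Linear Contextual Bandits:\\ A Smoothed Escape Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a structured parameter in a linear contextual bandit requires a restricted eigenvalue condition on the design matrix. With Gaussian contexts the condition holds after about $w^2$ rounds, where $w$ is the Gaussian width of the error set. We ask how long an adversary can postpone it when its contexts are perturbed by $N(0,\sigma^2I)$ noise, and we answer for every convex structure. Against an oblivious adversary the answer is, up to universal constants, $w^2$ plus the VC dimension at margin $\sigma$ of the halfspaces whose normals lie in the error set. Against an adaptive adversary the Littlestone dimension replaces the VC dimension, up to a power of $\log(1/\sigma)$. Both lengths are $O(1+w^2+w/\sigma)$. Adaptivity can square the length and can do no more, up to logarithms. For $s$-sparse parameters in $\R^p$ and $\sigma^2\ge1/p$, both lengths are $\Theta(s\log(ep/s)+\sqrt s/\sigma)$. In particular, the $\sigma$-free warm start stated by Sivakumar, Wu and Banerjee is too short.
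\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner is shown $k$ contexts $x_1^t,\dots,x_k^t\in\R^p$ in round $t$. It selects one of them, $z^t$, and earns $\ip{z^t}{\theta^*}$ plus noise. A greedy learner selects the context that looks best under its current estimate of $\theta^*$. This can fail in the worst case, but it works in the smoothed model of \cite{kmrw,rsvw}. There $x_i^t=\mu_i^t+g_i^t$, where an adversary chooses $\mu_i^t$ with $\|\mu_i^t\|\le1$ and the $g_i^t\sim N(0,\sigma^2I)$ are independent.

Sivakumar, Wu and Banerjee \cite{swb} extended the smoothed analysis to parameters that are small in a norm $R$, such as the $\ell_1$ or nuclear norm. They estimate $\theta^*$ by least squares subject to $R(\theta)\le R(\theta^*)$. The estimation error lies in a cone, whose unit vectors form the \emph{error set}:
\[
\cC=\overline{\mathrm{cone}}\{\Delta: R(\theta^*+\Delta)\le R(\theta^*)\},\qquad A=\cC\cap S^{p-1}.
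\]
Let $Z$ be the matrix with rows $z^1,\dots,z^n$. Their guarantees begin after a \emph{warm start}, which lasts until the normalized restricted eigenvalue (RE)
\begin{equation}\label{eq:re}
\kappa_n=\min_{u\in A}\frac{\|Zu\|^2}{\sigma^2n}
\end{equation}
is bounded away from zero. Without an adversary, Gordon's escape theorem and its converse \cite{gordon,crpw,almt} show that this takes about $w^2$ rounds, where $w=w(A)$ is the Gaussian width.

We ask \emph{which property of the structure determines how long the adversary can prolong the warm start}. The width turns out not to determine it. The missing quantity comes from binary classification. Regard each $u\in A$ as a halfspace, and let $V(\gamma)$ and $L(\gamma)$ be the VC and Littlestone dimensions of this class at margin $\gamma$ on the unit ball. Let $\tob$ and $\tad$ be the warm start lengths against oblivious and adaptive adversaries. For every closed convex cone and every $\sigma\le1$ we prove
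\begin{equation}\label{eq:main}
\tob\asymp 1+w^2+V(\sigma),\qquad
1+w^2+\frac{L(c_*\sigma)}{\log^5(e/\sigma)}\lesssim\tad\lesssim1+w^2+L(c_*\sigma),
\end{equation}
where $c_*$ is a universal constant. The adaptive upper bound also holds for greedily selected contexts, up to factors of $\log k$. These results compare with earlier work as follows.

\begin{enumerate}
\item The design matrix theorem in Appendix D of \cite{swb} asserts the RE condition after order $w^2\log^2k$ rounds, whatever $\sigma$ is. This is false. For a $1$-sparse parameter, $k=2$ and $\sigma^2=1/p$, an oblivious adversary keeps $\kappa_n=0$ for order $\sqrt p$ rounds, although $w^2\asymp\log p$. The proof in \cite{swb} applies chaining to a cross term with its coefficients held fixed, but those coefficients depend on $u$.

\item We show $V(\gamma)\le L(\gamma)\lesssim w/\gamma$. So order $1+w^2+w/\sigma$ rounds always suffice, and no better bound in terms of $w$ and $\sigma$ is possible. The matrix concentration argument of \cite{kmrw} needs at least order $1/\sigma^2$ rounds, which is $p$ at the usual scaling $\sigma^2=1/p$. At that scaling the true length is $\sqrt{sp}$ for $s$-sparse vectors and $\sqrt r\,d^{3/2}$ for $d\times d$ matrices of rank $r$.

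\item Liu et al.\ \cite{liu} study the RE condition for sparse parameters under a perturbed adversary. Aigner-Horev, Hefetz and Trushkin \cite{aht} give conditions on a fixed matrix under which its random perturbation permits $\ell_1$ recovery from the usual order of measurements. These are sufficient conditions for one structure. The bounds in \eqref{eq:main} are two-sided and hold for each structure separately.

\item In the bounded-density model of smoothing, adaptive adversaries can largely be reduced to oblivious ones \cite{hrs}. Here they cannot. We exhibit a structure with $\tob=\tilde O(\sigma^{-1/2})$ and $\tad=\tilde\Omega(\sigma^{-1})$, and we show that this quadratic gap is the largest possible.
\end{enumerate}

Section \ref{sec:overview} gives the definitions and main ideas. Sections \ref{sec:obl} and \ref{sec:ad} treat the two kinds of adversary, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

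{\bf Notation.} $\|\cdot\|$ is the Euclidean norm and $B$ is its unit ball. Throughout, $\cC\neq\{0\}$ is an arbitrary closed convex cone, $A=\cC\cap S^{p-1}$, $K=\cC\cap B$ and $h(y)=\max_{u\in K}\ip yu$. The width of a set $U$ is $w(U)=\E\sup_{u\in U}\ip gu$ for $g\sim N(0,I)$. We assume $0<\sigma\le1$ and put $\ell=\sqrt{\log(ek)}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ and $\asymp$ hide such constants. The universal constants $c_0,c_*\in(0,1/2]$ are fixed in Appendix \ref{app:upper}. A tilde hides logarithms only.

\section{Overview of Main Technical Results}\label{sec:overview}

{\bf Warm start.} Let $\cF_{t-1}$ contain everything that happens before the perturbations of round $t$ are drawn, including any private randomness. An \emph{adaptive} adversary chooses $\cF_{t-1}$-measurable vectors $\mu_i^t\in B$. An \emph{oblivious} adversary chooses deterministic ones. We write $z^t=\mu^t+g^t$ for the selected context and $G$ for the matrix with rows $g^1,\dots,g^n$. To isolate the effect of the adversary we define the warm start for $k=1$, which also describes any fixed schedule of arms.

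\begin{defn}{\bf (Warm Start Length)}
For $\alpha\ge0$, let $\tob(\alpha)$ be the least $n_0\ge1$ such that $P(\kappa_n>\alpha)\ge1/2$ for all $n\ge n_0$ and all oblivious adversaries. Define $\tad(\alpha)$ in the same way with adaptive adversaries.
\end{defn}

If $\kappa_n>0$, constrained least squares has error at most $2\|\omega\|/(\sigma\sqrt{n\kappa_n})$, where $\omega$ is the vector of reward noises. If $\kappa_n=0$, the kernel of $Z$ meets $A$. Multiplying $Z$ on the left, as the Puffer transformation in \cite{swb} does, cannot remove that intersection.

{\bf Margin dimensions.} The following are the versions with threshold zero of the fat-shattering dimension and its sequential analogue \cite{ks,littlestone,bps,rst}.

\begin{defn}{\bf (Margin Dimensions)}
A \emph{$\gamma$-tree} of depth $N$ on $W\subseteq A$ consists of vectors $\mu_t=\mu_t(\eps_1,\dots,\eps_{t-1})\in B$ and leaves $u_\eps\in W$ such that
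\[
\eps_t\ip{\mu_t}{u_\eps}\ge\gamma\qquad\text{for all }\eps\in\{\pm1\}^N\text{ and }t\le N .
\]
$L(\gamma)$ is the largest depth of a $\gamma$-tree on $A$. $V(\gamma)$ is the largest depth of one in which the $\mu_t$ do not depend on $\eps$.
\end{defn}

Allowing leaves in $K$ changes neither number, since normalizing a leaf can only increase its margins.

{\bf Upper bounds.} Suppose $Zu\approx0$, and let $v$ be a point near $u$ in a coarse net of $A$. Then $\ip{\mu^t}u\approx-\ip{g^t}v$ in most rounds. So the halfspace $u$ fits the signs of fresh noise, with margin of order $\sigma$. This is exponentially unlikely once $n$ is a large multiple of the relevant dimension, and the net costs only order $w^2$. The argument is in the spirit of the small-ball method \cite{km}.

{\bf Lower bounds.} A convex set that shatters many points has a projection containing a large ball. An oblivious adversary plays an orthonormal basis of that projection, and a suitable error direction then cancels the perturbations exactly. A tree is harder to use, because it offers two outcomes per round while the noise is continuous. The adaptive adversary descends several copies of the tree at once and averages their leaves, which produces a fine grid of outcomes.

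\section{Oblivious Adversary Analysis}\label{sec:obl}

We first describe $V$ geometrically. Let $D(\sigma)$ be the largest $m\ge0$ for which some $m$-dimensional subspace $F$ satisfies
\begin{equation}\label{eq:D}
h(y)\ge\sigma\sqrt m\,\|y\|\qquad\text{for all }y\in F .
\end{equation}
Equivalently, the projection of $K$ onto $F$ contains the centered ball of radius $\sigma\sqrt m$. This is an analogue for cones of the quotient property in compressed sensing \cite{woj}. Links between shattering and projections of convex bodies are developed in \cite{mv}.

\begin{lemm}{\bf (Shattering and Projections)}\label{lem:proj}
We have $D(\sigma)\le V(\sigma)$. For $0<\gamma\le\sigma$ we have $V(\gamma)\le C(\sigma/\gamma)^2(1+D(\sigma))$.
\end{lemm}

A large projection lets the adversary hide an error direction from every learner.

\begin{lemm}{\bf (Loss of Identifiability)}\label{lem:kernel}
Let $k,n\ge1$ and suppose $D(\sigma)\ge C(w^2+\ell^2n)$. There is an oblivious adversary for which $P(\kappa_n=0)\ge1-e^{-n}$ under every rule for selecting arms.
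\end{lemm}

Apart from the width, this is the only obstruction.

\begin{lemm}{\bf (Oblivious Design Matrix Properties)}\label{lem:oblup}
Let $k=1$ and $n\ge C(1+w^2+V(c_*\sigma))$. Every oblivious adversary gives $P(\kappa_n>c_0)\ge1-e^{-cn}$.
\end{lemm}

\begin{theo}{\bf (Oblivious Warm Start)}\label{thm:obl}
For every $\alpha\in[0,c_0]$,
\[
\tob(\alpha)\asymp1+w^2+V(\sigma)\asymp1+w^2+D(\sigma).
\]
\end{theo}

Since $\alpha=0$ is allowed, identifiability and stable recovery require the same order of rounds. To apply the theorem we need estimates of the dimensions. We state them for $L\ge V$, so that they also serve in Section \ref{sec:ad}.

\begin{lemm}{\bf (Bounds on the Margin Dimensions)}\label{lem:dims}
For $0<\gamma\le1$:
\begin{enumerate}
\item[(a)] $L(\gamma)\le\min\{\gamma^{-2},\,Cw/\gamma\}$;
\item[(b)] $L(\gamma)\le C\max_{u\in A}\|u\|_1/\gamma$;
\item[(c)] $L(\gamma)\le Cm\,(m+\log(e/\gamma))$, where $m=1+V(\gamma)$.
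\end{enumerate}
\end{lemm}

\subsection{Examples}

\begin{corollary}\label{cor:obl}
Define $Q$ as follows in each of three cases.
\begin{enumerate}
\item $R$ is the $\ell_1$ norm and $\theta^*$ has $s$ nonzero entries, $1\le s\le p/2$. Let $Q=s$.
\item $R$ is the group norm for disjoint groups of size $b$, and $\theta^*$ has $s$ nonzero groups, $1\le s\le p/(2b)$. Let $Q=sb$.
\item $R$ is the nuclear norm on $d_1\times d_2$ matrices, $d_1\le d_2$, $p=d_1d_2$, and $\theta^*$ has rank $r$, $1\le r\le d_1/2$. Let $Q=r(d_2-r)$.
\end{enumerate}
If $\sigma\ge\sqrt Q/p$, and in particular if $\sigma^2\ge1/p$, then for all $\alpha\in[0,c_0]$,
\[
\tob(\alpha)\asymp1+w^2+\sqrt Q/\sigma .
\]
\end{corollary}

With the known widths \cite{crpw,almt}, this is $s\log(ep/s)+\sqrt s/\sigma$ in the first case and $rd_2+\sqrt{rd_2}/\sigma$ in the third. In contrast, a subspace of dimension $Q$ has $D(\sigma)\le Q$, and hence $\tob\asymp Q$ for every $\sigma$. So cones of comparable width can have very different warm starts.

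\section{Adaptive Adversary Analysis}\label{sec:ad}

We prove the upper bound in the full single parameter model of \cite{swb}. A learner is \emph{greedy} if it selects $i^t\in\arg\max_i\ip{x_i^t}{\hat\theta^t}$ for some $\cF_{t-1}$-measurable $\hat\theta^t$. When $\hat\theta^t=0$ it may select any $\cF_{t-1}$-measurable index, so random and round robin play are included. The $n$ rounds may be those of any one episode.

\begin{theo}{\bf (Greedy Design Matrix Properties)}\label{thm:greedy}
Suppose $\sigma\ell\le1$ and $n\ge C(1+\ell^4w^2+L(c_*\sigma/\ell))$. For every greedy learner and every adaptive adversary, with probability at least $1-e^{-cn}$,
\[
\min_{u\in A}\frac1n\|Zu\|^2>\frac{c_0\,\sigma^2}{\log(ek)} .
\]
In particular, $n\ge C\big(1+w^2\log^2(ek)+w\sqrt{\log(ek)}/\sigma\big)$ is sufficient.
\end{theo}

So the eigenvalue bound asserted in \cite{swb} becomes true once one term is added to the warm start. For every cone, the Littlestone term is necessary up to logarithms.

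\begin{theo}{\bf (Adaptive Warm Start)}\label{thm:ad}
For every $\alpha\in(0,c_0]$ there is $c_\alpha>0$, depending only on $\alpha$, such that
\[
c_\alpha\Big(1+w^2+\frac{L(c_*\sigma)}{\log^5(e/\sigma)}\Big)\le\tad(\alpha)\le C\big(1+w^2+L(c_*\sigma)\big).
\]
\end{theo}

The two characterizations show how much the adversary gains from seeing the past.

\begin{theo}{\bf (Power of Adaptivity)}\label{thm:gap}
Fix $\alpha\in(0,c_0]$. Every cone satisfies
\[
\tob(\alpha)\le\tad(\alpha)\le C\,\tob(\alpha)\big(\tob(\alpha)+\log(e/\sigma)\big).
\]
For every large $N$ there are a norm $R$, a parameter $\theta^*$ and $\sigma\asymp1/N$ for which $w\le3$,
\[
\tob(\alpha)\le C\sqrt{N\log N}\qquad\text{and}\qquad\tad(\alpha)\ge c_\alpha N/\log^5N .
\]
\end{theo}

\subsection{Examples}

For the standard structures there is no logarithmic loss, and adaptivity gains only a constant factor.

\begin{corollary}\label{cor:ad}
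Let $\alpha\in[0,c_0]$.
\begin{enumerate}
\item Under the assumptions of Corollary \ref{cor:obl}, $\tad(\alpha)\asymp1+w^2+\sqrt Q/\sigma$.
\item Let $\bar w\ge3$. The supremum of $\tob(\alpha)$ over all dimensions and all cones of width at most $\bar w$ is of order $\bar w^2+\bar w/\sigma$. The same is true of $\tad(\alpha)$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conc}

The warm start of a smoothed structured bandit has two parts. One is the squared Gaussian width. The other is the number of rounds for which the error set can imitate noise of size $\sigma$, and a margin dimension measures it.

The characterization is exact up to constants for oblivious adversaries, and for the standard structures under either adversary. For a general cone and an adaptive adversary, a factor $\log^5(e/\sigma)$ remains, and the lower bound does not cover $\alpha=0$. Our results concern the design matrix. They neither confirm nor contradict the order $w\sqrt T/\sigma$ of the regret bound in \cite{swb} at constant reward noise.

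\appendix

\section{Background and Preliminaries}

\subsection{Classical Results}

Let $\Gamma$ be an $n\times p$ matrix of independent standard Gaussians. We use the Hoeffding--Azuma inequality and the following facts; see \cite{vershynin} for (F1), (F3) and (F5).
\begin{enumerate}
\item[(F1)] (Chevet's inequality and Gaussian concentration.) If $U\subseteq\delta B$, then $X=\sup_{x\in U}\|\Gamma x\|$ satisfies $\E X\le C(w(U)+\delta\sqrt n)$ and $P(X>\E X+\delta r)\le e^{-r^2/2}$ for $r>0$.
\item[(F2)] (Gordon \cite{gordon}.) For $r>0$, $P\big(\min_{\|x\|=1}\max_{u\in A}\ip x{\Gamma u}\le w-\sqrt n-r\big)\le e^{-r^2/2}$.
\item[(F3)] (Sudakov.) $A$ is covered by at most $\exp(Cw^2/\delta^2)$ balls of radius $\delta$ centered in $A$.
\item[(F4)] (Kashin \cite{kashin}.) There is a universal $c_K\in(0,1]$ such that every $\R^N$ has a subspace of dimension at least $3N/4$ on which $\|x\|_1\ge c_K\sqrt N\|x\|$.
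\item[(F5)] (Sauer--Shelah.) A subset of $\{\pm1\}^m$ of VC dimension at most $d$ has at most $\sum_{j\le d}\binom mj$ elements.
\end{enumerate}

\subsection{Trees}

The perceptron bound takes the following form. If a $\gamma$-tree of depth $N$ has all its leaves within distance $\rho$ of a point $v$, then
\begin{equation}\label{eq:perc}
N\le\rho^2/\gamma^2 .
\end{equation}
Indeed, for uniform $\eps$ the sum $S=\sum_t\eps_t\mu_t$ has $\E S=0$ and $\E\|S\|^2\le N$. Hence $\gamma N\le\E\ip S{u_\eps-v}\le\rho\sqrt N$.

The next lemma uses Littlestone's standard optimal algorithm \cite{littlestone,bps}.

\begin{lemm}{\bf (Fitting Fair Coins)}\label{lem:coins}
Let $(\cG_t)$ be a filtration. Let $x_t\in B$ be $\cG_t$-measurable, and let $\eps_t$ be $\cG_{t+1}$-measurable and uniform on $\{\pm1\}$ given $\cG_t$. Put $d=L(\gamma)$, or $d=V(\gamma)$ if the $x_t$ are deterministic. If $n\ge5d$, then
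\[
P\big(\text{some }u\in A\text{ has }\eps_t\ip{x_t}u\ge\gamma\text{ for at least }0.99n\text{ indices }t\le n\big)\le e^{-n/20}.
\]
\end{lemm}

\begin{proof}
Fix a set $I$ of $m=\lceil0.99n\rceil$ indices. We claim that some $u$ fits all of $I$ with probability at most $P(\mathrm{Bin}(m,1/2)\le d)$. For deterministic $x_t$ this is (F5), applied to the sign patterns that can be fitted.

In general, go through $I$ in order and keep the set $W$ of those $u\in A$ that fit so far. At index $t$, predict the sign for which $\{u\in W:\pm\ip{x_t}u\ge\gamma\}$ carries the deeper $\gamma$-tree, where the empty set has depth $-1$. While $W$ is nonempty, each mistake lowers the depth of $W$ by at least one. So if some $u$ fits all of $I$, there are at most $d$ mistakes. The number of mistakes is $\mathrm{Bin}(m,1/2)$, which proves the claim.

Since $d\le m/4$, the probability is at most $e^{-m/8}\le e^{-0.12n}$. There are at most $e^{0.06n}$ choices of $I$.
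\end{proof}

We also need to measure how much of a tree survives when leaves are discarded.

\begin{lemm}{\bf (Tree Potential)}\label{lem:pot}
Fix a $\gamma$-tree of depth $N$. There is a function $\Psi\ge0$ on the nonempty sets of leaves, with value at least $0.4N$ on the set of all leaves, such that:
\begin{enumerate}
\item[(P1)] If $W$ is a union of $m$ sets, one of them is nonempty and has potential at least $\Psi(W)-\log_2m$.
\item[(P2)] If $\Psi(W)>0$, there is $\mu\in B$ for which both sets $\{u\in W:\pm\ip\mu u\ge\gamma\}$ are nonempty and have potential at least $\Psi(W)-1$.
\end{enumerate}
Consequently, if $A$ is covered by $m$ balls of radius $\rho$, then
\begin{equation}\label{eq:cover}
0.4\,L(\gamma)\le\log_2m+\rho^2/\gamma^2 .
\end{equation}
\end{lemm}

\begin{proof}
For a node $o$, let $\mathrm{ht}(o)$ be its height and let $W_o$ be the set of leaves of $W$ in its subtree. Put
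\[
\Psi(W)=\max_o\big[\log_2|W_o|-\mathrm{ht}(o)\log_2(3/2)\big].
\]
A leaf in $W$ gives $\Psi(W)\ge0$. For the set of all leaves, the root gives $N\log_2(4/3)\ge0.4N$. Property (P1) is the pigeonhole principle at a maximizing node.

If $\Psi(W)>0$, a maximizing node $o$ is not a leaf. By maximality each child holds at most $2/3$ of $W_o$, so each holds at least $1/3$. The bracket at either child is therefore at least $\Psi(W)-\log_23+\log_2(3/2)=\Psi(W)-1$. This gives (P2), with $\mu$ the vector at $o$.

By (P2) and induction on $|W|$, every $W$ carries a $\gamma$-tree of depth at least $\Psi(W)$. Now (P1) and \eqref{eq:perc} give \eqref{eq:cover}.
\end{proof}

\section{Results on the Selected Perturbations}

\begin{lemm}\label{lem:chevet}
Fix $U\subseteq\delta B$. Under any selection rule, with probability at least $1-e^{-n}$,
\[
\sup_{x\in U}\|Gx\|\le C\sigma\big(w(U)+\delta\ell\sqrt n\big).
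\]
\end{lemm}

\begin{proof}
For each fixed sequence of arms, the corresponding perturbations are independent Gaussians. Apply (F1) with $r^2=2n\log(ek)$ and take a union bound over the $k^n$ sequences.
\end{proof}

\begin{lemm}\label{lem:small}
Consider a greedy learner. Fix a unit vector $v$, and put $\xi_t=\ip{g^t}v$. Let $\cG_t$ be generated by $\cF_{t-1}$ and $i^t$. Given $\cG_t$, the variable $\xi_t$ has a density. Its conditional median $\tau_t$ satisfies, for all $a>0$,
\[
P(|\xi_t-\tau_t|\le a\mid\cF_{t-1})\le Ca\ell/\sigma,\qquad\E[\tau_t^2\mid\cF_{t-1}]\le C\sigma^2\ell^2 .
\]
\end{lemm}

\begin{proof}
Condition on $\cF_{t-1}$ and rescale so that $\sigma=1$. If $\hat\theta^t=0$, then $\xi_t$ is standard normal given $\cG_t$ and the claims are immediate. Otherwise let $e=\hat\theta^t/\|\hat\theta^t\|$ and $X=\ip{g^t}e$. Then
\[
\xi_t=\ip ve X+\sqrt{1-\ip ve^2}\,Y,
\]
where $Y$ is standard normal and independent of $(X,i^t)$.

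Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. On the event $\{i^t=i\}$, which has probability $p_i$, the variable $X$ has subdensity $f_i=\varphi H_i$. Here $H_i(x)$ is the probability that arm $i$ wins given $\ip{g_i^t}e=x$. This is nondecreasing in $x$, so $p_i\ge H_i(x)\bar\Phi(x)$.

Let $x_0=\sqrt{2\log k}$. For $x\le x_0$ we get $f_i(x)\le p_i\varphi(x)/\bar\Phi(x)\le p_i(1+x_0)$. For $x>x_0$ we have $f_i(x)\le\varphi(x_0)\le1/k$. Hence
\[
\sum_i\sup_xf_i(x)\le2+x_0\le C\ell .
\]
The median $\tau_t$ is a function of $i^t$. If $\ip ve^2\ge1/2$, the first bound follows by conditioning on $Y$ and using the last display. Otherwise it follows by conditioning on $(X,i^t)$.

Finally, $\tau_t^2\le2\E[\xi_t^2\mid\cG_t]$ and $\E\xi_t^2\le\E\max_i\ip{g_i^t}v^2\le C\ell^2$.
\end{proof}

\section{Proofs for the Margin Dimensions}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
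Let $f_1,\dots,f_m$ be an orthonormal basis of a subspace satisfying \eqref{eq:D}. Each vector $\sigma\sum_t\eps_tf_t$ is the projection of a point of $K$. So $V(\sigma)\ge D(\sigma)$.

Now let $N=V(\gamma)\ge1$, and let $M$ be the matrix whose rows are the $N$ shattered vectors. Choosing $\eps$ to match the signs of $x$ shows that $h(M^\top x)\ge\gamma\|x\|_1$ for all $x\in\R^N$.

Since $\mathrm{tr}(MM^\top)\le N$, we have $\|M^\top x\|\le2\|x\|$ on a subspace of dimension at least $3N/4$. Its intersection $E$ with the subspace in (F4) has dimension at least $N/2$. For $x\in E$,
\[
h(M^\top x)\ge c_K\gamma\sqrt N\|x\|\ge\tfrac12c_K\gamma\sqrt N\,\|M^\top x\| .
\]
The first inequality shows that $M^\top$ is injective on $E$. Put $m=\lfloor(c_K\gamma/2\sigma)^2N\rfloor\le N/4$. Every $m$-dimensional subspace of $M^\top E$ satisfies \eqref{eq:D}, so $D(\sigma)\ge m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dims}]
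(a) The first bound is \eqref{eq:perc} with $v=0$. If $w=0$, then $A$ is a single point and $L(\gamma)=0$. Otherwise use \eqref{eq:cover} and (F3) with $\rho^2=w\gamma$.

\medskip
(b) Let $r=\max_{u\in A}\|u\|_1\ge1$. We run a perceptron that reads a string of integers as advice. It starts at $\theta=0$ with all coordinates unmarked, and predicts the sign of $\ip\theta x$. After a mistake on $(x,\eps)$ it makes the \emph{update} $\theta\leftarrow\theta+\gamma\eps x$. It then visits, in increasing order, the unmarked $j$ with $|\theta_j|\ge\gamma$. It marks each one and overwrites $\theta_j$ with $\gamma$ times the next advice integer, taken to be $0$ if none remain.

Suppose $u\in A$ fits all examples with margin $\gamma$, and the advice supplies an integer nearest to $u_j/\gamma$ whenever $j$ is marked. Each update lowers $\|\theta-u\|^2$ by at least $\gamma^2$. We add up these decreases one coordinate at a time.

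Let $a_j$ be the value of $\theta_j$ just before it is overwritten, or its final value if it is never marked. Then $|a_j|\le2\gamma$, and $|a_j|\ge\gamma$ if $j$ is marked. Up to that moment, the updates lower $(\theta_j-u_j)^2$ by $2a_ju_j-a_j^2$ in total. After marking they lower it by at most $\gamma^2/4$ in total. Therefore
\[
\gamma^2\,\#\{\text{mistakes}\}\le4\gamma r-\tfrac34\gamma^2\,\#\{\text{marks}\}.
\]
Put $a=\lceil6r/\gamma\rceil$. There are at most $a$ mistakes and at most $a$ marks. Rounding at most doubles an absolute value, so the advice, padded with zeros, is a point of $\mathbb Z^a$ with $\ell_1$ norm at most $a$. There are at most $2^a\binom{2a}a\le8^a$ such points.

Now follow a uniformly random path in a $\gamma$-tree of depth $N\ge4a$. Each fixed advice string makes $\mathrm{Bin}(N,1/2)$ mistakes, and on every path some string makes at most $a$. Thus $1\le8^ae^{-N/8}$, which gives $N\le17a$.

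\medskip
(c) Put $\rho=2m\gamma$. We claim that $A$ lies within distance $\rho$ of a subspace of dimension less than $2m$. We may assume that $A$ spans at least $2m$ dimensions. As in Auerbach's lemma, choose $u_1,\dots,u_{2m}\in A$ spanning a parallelotope of maximal volume.

Suppose each $u_i$ is at distance at least $\rho$ from the span of the others. Then there are vectors $f_i$ with $\ip{f_i}{u_j}=\mathbf 1\{i=j\}$ and $\|f_i\|\le1/\rho$. Put $\mu_t=\rho(f_{2t}-f_{2t-1})/2\in B$ for $t\le m$. Given $\eps$, take $u_{2t}$ when $\eps_t=1$ and $u_{2t-1}$ otherwise, and let $u_\eps\in K$ be the average of these $m$ points. Then $\eps_t\ip{\mu_t}{u_\eps}=\rho/(2m)=\gamma$, which contradicts $V(\gamma)<m$.

So some $u_i$ is within $\rho$ of the span of the others. By maximality, every point of $A$ is within $\rho$ of that span, which proves the claim. Hence $A$ is covered by at most $(1+2/\rho)^{2m}$ balls of radius $2\rho$, and \eqref{eq:cover} gives
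\[
0.4L(\gamma)\le2m\log_2(1+1/\gamma)+16m^2.\qedhere
\]
\end{proof}

\section{Proofs of the Design Matrix Properties}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:greedy} and Lemma \ref{lem:oblup}]
We use the notation of Lemma \ref{lem:small}.

\medskip
{\bf 1. One direction.} Fix $v\in A$ and put $a=c_1\sigma/\ell$. Call round $t$ \emph{bad} if $|\xi_t-\tau_t|\le a$ or $|\tau_t|>C_1\sigma\ell$. By Lemma \ref{lem:small}, we can fix universal $c_1\le1\le C_1$ so that each round is bad with conditional probability at most $1/800$. By the Hoeffding--Azuma inequality, at most $n/400$ rounds are bad, except with probability $e^{-cn}$.

Define
\[
\eps_t=\mathrm{sign}(\xi_t-\tau_t),\qquad x_t=-\frac{\mu^t+\tau_tv}{1+C_1}\,\mathbf 1\{|\tau_t|\le C_1\sigma\ell\}.
\]
Since $\sigma\ell\le1$, we have $x_t\in B$. The vector $x_t$ is $\cG_t$-measurable, and $\eps_t$ is uniform given $\cG_t$. Set
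\[
c_*=\frac{c_1}{4(1+C_1)},\qquad c_0=\Big(\frac{c_1}{80}\Big)^2,\qquad\gamma=\frac{c_*\sigma}\ell .
\]
By Lemma \ref{lem:coins}, except with probability $e^{-n/20}$, no $u\in A$ satisfies $\eps_t\ip{x_t}u\ge\gamma$ in $0.99n$ or more rounds.

For $k=1$ and an oblivious adversary, $\tau_t=0$ and $x_t$ is deterministic. In that case $V(\gamma)$ may replace $L(\gamma)$. This is the only difference between the two statements.

\medskip
{\bf 2. A net.} Let $\delta=c_2/\ell^2$, with $c_2$ a small universal constant. By (F3), $A$ has a $\delta$-net of size at most $\exp(C\ell^4w^2)$. The set $U=(A-A)\cap\delta B$ has width at most $2w$. If $c_2$ is small enough and $n\ge C\ell^2w^2$, Lemma \ref{lem:chevet} gives
\begin{equation}\label{eq:osc}
\sup_{x\in U}\|Gx\|\le a\sqrt n/80
\end{equation}
except with probability $e^{-n}$. We also take $c_2$ so small that $C_1\sigma\ell\delta^2/2\le a/4$. Under the assumed lower bound on $n$, with probability at least $1-e^{-cn}$, both \eqref{eq:osc} and the conclusions of Step 1 at every net point hold.

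\medskip
{\bf 3. Conclusion.} On that event, suppose some $u\in A$ has $\|Zu\|\le a\sqrt n/80$. Let $v$ be a net point with $\|u-v\|\le\delta$. In every round that is not bad for $v$,
\[
(1+C_1)\ip{x_t}u=(\xi_t-\tau_t)+\tau_t(1-\ip vu)+\ip{g^t}{u-v}-\ip{z^t}u .
\]
The first term has sign $\eps_t$ and absolute value greater than $a$. The second is at most $a/4$ in absolute value, because $0\le1-\ip vu\le\delta^2/2$. Each of the last two terms exceeds $a/4$ in absolute value in at most $n/400$ rounds.

So in all but $3n/400$ rounds we have $\eps_t\ip{x_t}u\ge a/(4(1+C_1))=\gamma$. This contradicts Step 1. Therefore $\|Zu\|^2>c_0\sigma^2n/\ell^2$ for all $u\in A$. The last sentence of Theorem \ref{thm:greedy} follows from Lemma \ref{lem:dims}(a).
\end{proof}

\section{Proofs for the Oblivious Adversary}

We use one observation twice. Let $Z'$ be $Z$ with one row appended, and suppose that
\begin{equation}\label{eq:onto}
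\max_{u\in K}\ip x{Z'u}>0\qquad\text{for every unit vector }x\in\R^{n+1}.
\end{equation}
Then the compact convex set $Z'K$ has the origin in its interior. It therefore contains $(0,\dots,0,a)$ for some $a>0$. A preimage of this point is a nonzero $u\in\cC$ with $Zu=0$, so $\kappa_n=0$.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $m=D(\sigma)\ge n+1$, and let $f_1,\dots,f_m$ be an orthonormal basis of a subspace satisfying \eqref{eq:D}. The adversary plays $\mu_i^t=f_t$ for every arm $i$. Append the row $f_{n+1}$ to $Z$. By Lemma \ref{lem:chevet}, with probability at least $1-e^{-n}$, every unit vector $x$ satisfies
\[
\max_{u\in K}\ip x{Z'u}\ge h\Big(\sum_{t\le n+1}x_tf_t\Big)-\max_{u\in A}\|Gu\|\ge\sigma\sqrt m-C\sigma(w+\ell\sqrt n)>0 .
\]
This is \eqref{eq:onto}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obl}]
Lemma \ref{lem:proj} gives $1+D(\sigma)\asymp1+V(\sigma)\asymp1+V(c_*\sigma)$. The upper bound now follows from Lemma \ref{lem:oblup}.

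For the lower bound it suffices to take $\alpha=0$. If $w^2\ge8$, let $n+1=\lfloor w^2/4\rfloor$, play $\mu^t=0$, and append an independent $N(0,\sigma^2I)$ row. By (F2) with $r=w/2$, condition \eqref{eq:onto} holds with probability at least $1-1/e>1/2$. Since $\tob(0)\ge1$ by definition, we get $\tob(0)\gtrsim1+w^2$ in all cases.

If $D(\sigma)$ exceeds a large constant times $1+w^2$, Lemma \ref{lem:kernel} applies with $k=1$ and $n=\lfloor cD(\sigma)\rfloor\ge1$. It gives $\tob(0)\gtrsim D(\sigma)$. Otherwise the previous bound already implies this.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:obl}]
Write $Q=qb$, where $(q,b)$ is $(s,1)$, $(s,b)$ or $(r,d_2-r)$ in the three cases. The directional derivative of $R$ at $\theta^*$ gives
\[
\cC=\{u:\ip eu+R(u^\perp)\le0\},\qquad\|e\|^2=q .
\]
Here $e$ is the sign vector of $\theta^*$, its groupwise normalization, or the matrix obtained by replacing its nonzero singular values by $1$. The vector $u^\perp$ is the part of $u$ off the support, off the active groups, or orthogonal to both singular subspaces. The cone contains the subspace $\{u:u^\perp=0,\ \ip eu=0\}$, of dimension at least $Q-1$. So $Q\lesssim1+w^2$.

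In the first two cases $\|u\|_1\le2\sqrt Q$ on $A$. In the third, $w\lesssim\sqrt Q$ by \cite{crpw}. Parts (b) and (a) of Lemma \ref{lem:dims} therefore give
\begin{equation}\label{eq:LQ}
V(\gamma)\le L(\gamma)\lesssim\sqrt Q/\gamma,
\end{equation}
which proves the upper bound.

For the lower bound we may assume $\sigma\sqrt Q\le1$, since otherwise $\sqrt Q/\sigma\le Q\lesssim1+w^2$. The range of $u\mapsto u^\perp$ has dimension at least $p/4$ and splits into blocks of $b$ coordinates. In the matrix case these blocks are rows in the singular bases.

Let $a=\lfloor\sqrt{q/b}/(4\sigma)\rfloor$. Then $ab\le\sqrt Q/(4\sigma)\le p/4$, so we can fix $a$ blocks. Any array $E$ of signs on these blocks has $R(E)\le\sqrt a\,\|E\|=a\sqrt b$. Hence
\[
u=-e/\sqrt q+2\sigma E\in\cC,\qquad\|u\|^2=1+4\sigma^2ab\le2 .
\]
So the $ab$ coordinate vectors are shattered with margin $\sigma$, and $V(\sigma)\ge\sqrt Q/(4\sigma)-b$. Since $b\lesssim1+w^2$, Theorem \ref{thm:obl} completes the proof.
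\end{proof}

\section{Proofs for the Adaptive Adversary}

\begin{proof}[Proof of Theorem \ref{thm:ad}]
The upper bound is Theorem \ref{thm:greedy} with $k=1$.

For the lower bound let $\gamma=c_*\sigma$, fix a $\gamma$-tree of depth $N=L(\gamma)$, and let $\Psi$ be its potential. Let $q\ge4$ be an integer, to be chosen in terms of $\alpha$ only. Set
\[
\eta=\min\Big\{\frac\gamma4,\frac\sigma{\sqrt q}\Big\},\qquad\Lambda=\log_2\frac3\eta,\qquad J=2q\Big\lceil\log_2\frac2\sigma\Big\rceil,\qquad M=\Big\lceil\frac{72J^4}{c_*^2}\Big\rceil .
\]
Then $(M+2)\Lambda\le C_\alpha\log^5(e/\sigma)$, where $C_\alpha$ depends only on $\alpha$. Put
\[
n=\Big\lfloor\frac{0.1N}{(M+2)\Lambda}\Big\rfloor .
\]
Theorem \ref{thm:obl} gives $\tad(\alpha)\gtrsim1+w^2$. So we may assume $n\ge C_2q(1+w^2)$ for a large universal $C_2$, and it suffices to force $\kappa_n\le\alpha$ with probability at least $3/4$.

The \emph{cost} of passing to a subset of leaves is the resulting decrease in $\Psi$. To \emph{pin} a vector $x\in B$ on $W$ is to pass to a nonempty subset on which $\ip x\cdot$ varies by at most $\eta$. By (P1) this can be done at cost at most $\Lambda$.

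\medskip
{\bf 1. Widening a gap.} Suppose $\Psi(W)>M$. We construct a unit vector $y$ and nonempty sets $W^+,W^-\subseteq W$, each of cost at most $M\Lambda$, such that
\begin{equation}\label{eq:gap}
\ip y{u^+-u^-}\ge6\sigma J^2\qquad\text{for all }u^+\in W^+,\ u^-\in W^- .
\end{equation}
Start with $W^+=W^-=W$ and $S_0=0$. For $i=1,\dots,M$ do the following.
\begin{itemize}
\item Take the vector $x_i$ given by (P2) for the current $W^+$.
\item Pin $x_i$ on $W^-$, and let $a_i$ be one of the values that $\ip{x_i}\cdot$ then takes on $W^-$.
\item Choose a sign $\eps_i$ with $\eps_i(a_i+\gamma\ip{x_i}{S_{i-1}})\le0$.
\item Restrict $W^+$ to $\{u:\eps_i\ip{x_i}u\ge\gamma\}$, and put $S_i=S_{i-1}+\eps_ix_i$.
\end{itemize}
Expanding the square gives $\|S_M\|^2\le M-(2/\gamma)\sum_i\eps_ia_i$. Hence, for $u^\pm$ in the final sets,
\[
\ip{S_M}{u^+-u^-}\ge\gamma M-\sum_i\eps_ia_i-M\eta\ge\gamma\Big(\frac M4+\frac{\|S_M\|^2}2\Big)\ge\gamma\sqrt{M/2}\,\|S_M\| .
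\]
The third expression is positive, so $S_M\ne0$. The vector $y=S_M/\|S_M\|$ satisfies \eqref{eq:gap} by the choice of $M$.

\medskip
{\bf 2. Initialization.} By (F3) and (P1), restrict to the leaves within distance $q^{-1/2}$ of some $v\in A$. Then pin $v$. The total cost is at most $Cqw^2+\Lambda\le0.1N$. On the resulting set, $\ip v\cdot$ is within $\eta$ of a number $\nu\ge1/2$.

The adversary keeps $J$ copies $W_1,\dots,W_J$ of this set and shrinks them over time. Its candidates for the hidden error direction are the averages
\[
\overline W=\Big\{\frac1J\sum_{j=1}^Ju_j:\ u_j\in W_j\Big\}\subseteq\mathrm{conv}(A).
\]
Each round will cost every copy at most $(M+2)\Lambda$. So all potentials stay at least $0.2N>M$ for $n$ rounds, and Step 1 is always available.

\medskip
{\bf 3. One round.} We construct $\mu\in B$ with the following property. For every target $\tau$ with $|\tau|\le\sigma\sqrt q$, the copies can be shrunk within the stated cost so that
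\begin{equation}\label{eq:track}
|\ip\mu u-\tau|\le3\sigma/\sqrt q\qquad\text{for all }u\in\overline W .
\end{equation}
Apply Step 1 to each $W_j$ to obtain $y_j$ and $W_j^\pm$. For $\zeta\in\{\pm1\}^J$ put $m_\zeta=J^{-1}\sum_j\zeta_jy_j\in B$. Call $j$ \emph{good} for $\zeta$ if there are nonempty sets $W_j^0,W_j^1\subseteq W_j$, each of cost at most $(M+2)\Lambda$, and numbers $a_j^0,a_j^1\in[-1,1]$ such that
\[
a_j^1-a_j^0\ge6\sigma J,\qquad|\ip{m_\zeta}u-a_j^i|\le\eta\quad\text{for }u\in W_j^i,\ i=0,1 .
\]

Suppose $\zeta$ and $\zeta'$ differ only in coordinate $j$. Pin both $m_\zeta$ and $m_{\zeta'}$ on each of $W_j^\pm$, and pick points $u^\pm$ in the resulting sets. By \eqref{eq:gap},
\[
|\ip{m_\zeta-m_{\zeta'}}{u^+-u^-}|\ge12\sigma J .
\]
So $j$ is good for at least one of $\zeta,\zeta'$. By averaging, some $\zeta$ has at least $J/2$ good indices. Fix this $\zeta$.

The gaps $a_j^1-a_j^0$ lie in $[\sigma,2]$, which is covered by $\lceil\log_2(2/\sigma)\rceil$ dyadic intervals. By the choice of $J$, some $q$ good indices have gaps in one interval $[\Delta,2\Delta]$. Taking $\Delta$ to be the smallest of these gaps, we have $\Delta\ge6\sigma J$. On each of the other $J-q$ copies, just pin $m_\zeta$.

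Switch the $q$ chosen copies one at a time from $W_j^0$ to $W_j^1$. This gives $q+1$ ways to shrink $\overline W$. In the $i$-th, $\ip{m_\zeta}\cdot$ is within $\eta$ of a number $r_i\in[-1,1]$, and
\[
\Delta/J\le r_i-r_{i-1}\le2\Delta/J\qquad(1\le i\le q).
\]
Define
\[
\bar r=\frac{r_0+r_q}2,\qquad\beta=\frac{2\sigma J}{\Delta\sqrt q}\le\frac13,\qquad\mu=\beta\Big(m_\zeta-\frac{\bar r}\nu\,v\Big).
\]
Then $\|\mu\|\le3\beta\le1$. In the $i$-th option, $\ip\mu\cdot$ is within $3\beta\eta\le\sigma/\sqrt q$ of $\beta(r_i-\bar r)$. These numbers run from at most $-\sigma\sqrt q$ to at least $\sigma\sqrt q$, in steps of at most $4\sigma/\sqrt q$. Choosing the one nearest to $\tau$ gives \eqref{eq:track}.

\medskip
{\bf 4. Conclusion.} In round $t$ the adversary plays the vector $\mu^t$ from Step 3. After seeing $g^t$, it shrinks the copies for the target obtained by clipping $-\ip{g^t}v$ to $[-\sigma\sqrt q,\sigma\sqrt q]$. The sets are nested, so any $u$ in the final $\overline W$ satisfies \eqref{eq:track} in all $n$ rounds. With $U=(\mathrm{conv}(A)-v)\cap q^{-1/2}B$, we obtain
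\[
\|Zu\|\le3\sigma\sqrt{n/q}+\Big(\sum_t\big(|\ip{g^t}v|-\sigma\sqrt q\big)_+^2\Big)^{1/2}+\sup_{x\in U}\|Gx\| .
\]
The vector $v$ is deterministic, and $(|x|-a)_+\le x^2/(4a)$ for $a>0$. So the middle term has expectation at most $\sigma\sqrt{n/q}$. By (F1) and $n\ge qw^2$, the last term has expectation at most $C\sigma\sqrt{n/q}$.

Finally, $u\in\cC$ and $\|u\|\ge1-q^{-1/2}\ge1/2$. Markov's inequality gives $\kappa_n\le C/q$ with probability at least $3/4$. Take $q\ge C/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Oblivious adversaries are a special case of adaptive ones, which gives the first inequality. The second follows from Theorem \ref{thm:ad} and Lemma \ref{lem:dims}(c), since $1+V(c_*\sigma)\asymp1+V(\sigma)\lesssim\tob(\alpha)$.

For the example, let $p=2^N$ and $\gamma=1/N$. Take an orthonormal basis consisting of $e_0$ and one vector $e_o$ for each internal node $o$ of the binary tree of depth $N$. Let $\cC$ be generated by the vectors
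\[
u_\eps=e_0+\gamma\sum_{t=1}^N\eps_t\,e_{(\eps_1,\dots,\eps_{t-1})},\qquad\eps\in\{\pm1\}^N .
\]
This cone is pointed and has nonempty interior. Choose $\theta^*$ with $-\theta^*$ in its interior. Then $(\theta^*+\cC)\cap(-\theta^*-\cC)$ is the unit ball of a norm whose error cone at $\theta^*$ is $\cC$.

Since $\|u_\eps\|\le2$, we have $L(\gamma/2)\ge N$. The $e_0$ coordinate shows that $K$ lies in the convex hull of $0$ and the $u_\eps$. The Gaussian maximal inequality then gives $w\le1+\gamma\sqrt{2N\log(2^N+1)}\le3$.

It remains to bound $m=D(\gamma)$. We have $m\le N^2$ because $h(y)\le\|y\|$, and we may assume $m\ge2$. Let $F$ satisfy \eqref{eq:D} at scale $\gamma$, and let $P$ be the orthogonal projection onto $F\cap e_0^\perp$. Its rank is $m-1$ or $m$.

Call a node \emph{heavy} if $\|Pe_o\|\ge1/N$. There are at most $mN^2$ heavy nodes. Cut the sum defining $u_\eps-e_0$ after the last heavy node on its path. The initial parts, together with $0$, form a set $H$ of at most $2mN^2+1$ vectors, each of norm at most $\gamma\sqrt N$. The projection of each remainder has norm at most $\gamma$. So every $y$ in the range of $P$ satisfies
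\[
\gamma\sqrt m\,\|y\|\le h(y)\le\max_{x\in H}\ip yx+\gamma\|y\| .
\]
Put $y=Pg$ with $g\sim N(0,I)$ and take expectations. This gives
\[
(\sqrt m-1)\sqrt{(m-1)/2}\le\sqrt{2N\log(2N^4+1)},
\]
so $m\le C\sqrt{N\log N}$.

Now let $\sigma=\gamma/(2c_*)$, which lies in $[\gamma,1]$ for large $N$. Then $D(\sigma)\le m$ and $L(c_*\sigma)\ge N$. Theorems \ref{thm:obl} and \ref{thm:ad} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ad}]
In the first part, the lower bound is Corollary \ref{cor:obl}. The upper bound follows from Theorem \ref{thm:greedy} and \eqref{eq:LQ}.

In the second part, the upper bound is Theorem \ref{thm:greedy}. A subspace of dimension $\lfloor\bar w^2\rfloor$ has width at most $\bar w$ and $\tob\gtrsim\bar w^2$. This suffices if $\sigma\bar w\ge1$.

Otherwise let $m=\lfloor\bar w/(3\sigma)\rfloor\ge1$, and take the cone generated by $\{(1,2\sigma x):x\in[-1,1]^m\}$. Its width is at most $1+2\sigma m\le\bar w$. Its generators have norm at most $2$, so $V(\sigma)\ge m$. Theorem \ref{thm:obl} gives $\tob\gtrsim\bar w/\sigma$.
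\end{proof}

\end{document}
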